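# Near-Optimal Residual Energy for Multi-Round Collection of Sparse Data in Wireless Sensor Networks

Claude

*Autonomous unpublished manuscript*

We study the collection of $m$ compressive measurements in an undirected network of $n$ nodes. Each measurement needs a tree that connects a given set of source nodes to the sink, and each use of a link costs both endpoints the same amount of energy, at most $\beta$. The goal is to maximize the minimum residual energy. For $m=1$, Yu and Baek bounded the additive loss of their algorithm by $2\beta$ plus terms that depend on the link costs, the maximum degree, and the spread of the initial energy. They left $m>1$ without a guarantee. Assuming that the source sets are known in advance, we give a deterministic polynomial-time algorithm whose loss is less than $(3m-1)\beta$. For one round this is less than $2\beta$, whatever the topology and the initial energy. Combining it with a second algorithm gives a loss of at most $(m+O(\sqrt{m\log n}))\beta$. The leading term is optimal for worst-case source sets: for every $\epsilon>0$, a loss of $(1-\epsilon)m\beta$ is NP-hard to achieve, even when $m\ge\sqrt n$.

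Additional Key Words and Phrases: Wireless sensor networks, data collection, residual energy, Steiner trees, additive approximation

## 1 INTRODUCTION

This article concerns the choice of data gathering trees in a Wireless Sensor Network (WSN) with battery-powered nodes. Under compressive data gathering (Luo et al. 2009), the sink recovers a sparse data vector from $m$ linear measurements, one per round. When the sensing matrix is sparse, each measurement involves only a subset of the nodes, so each round requires a Steiner tree.

A common objective is to protect the node with the least energy (Liang and Liu 2007; Wu et al. 2010). Yu and Baek (2017) posed the problem of maximizing the minimum residual energy after all $m$ rounds, and they approached it one round at a time. Their main result, Theorem 5.1, states that in a single round the algorithm AMREST falls short of the optimum by at most

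$$2\beta+\alpha+(\beta-\alpha)\Delta(G)+I_{\max}-I_{\min}. \tag{1}$$

Here the link costs lie in $[\alpha,\beta]$, $\Delta(G)$ is the maximum degree, and $I_{\max}$ and $I_{\min}$ are the extreme initial energy levels of the sensors. The bound is weak for dense networks and for uneven batteries. Moreover, a guarantee for each round does not yield a guarantee for the sequence of rounds (Section 4.3).

Stronger results are known in special cases. For one tree and unit costs, Fürer and Raghavachari (1994) approximate the minimum maximum degree of a Steiner tree to within one. Lau and Singh (2008) obtain additive degree bounds for Steiner forests while also controlling the total cost. For weighted degrees in Steiner networks, Fukunaga and Nagamochi (2010) obtain a constant multiplicative violation. The closest additive result is Corollary 2 of Ahmadian and Friggstad (2017); see also Linhares et al. (2019). It rounds a fractional matroid base while exceeding each node budget by at most $2\beta$. This gives a loss of $2\beta$ for any $m$, provided that every node is a source in every round. Steiner trees are not the bases of a matroid, and we will see that this conclusion fails for them when $m$ is large, unless P=NP.

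**Contributions:** We consider arbitrary source sets, given in advance, in the model of Yu and Baek. We first achieve a loss below $(3m-1)\beta$. For $m=1$, this replaces (1) by $2\beta$ and extends the spanning tree bound to Steiner trees. We then achieve a loss of $(m+O(\sqrt{m\log n}))\beta$. Finally, we show that a loss below $(m-1)\beta$ is NP-hard to achieve for every fixed $m\ge2$, and that the coefficient of $m\beta$ in our bound cannot be reduced. To our knowledge, these are the first additive guarantees for the multi-round problem with arbitrary source sets.

Our first algorithm extends the local search of Fürer and Raghavachari to nested degree bounds. Such bounds follow the sorting idea of Shmoys and Tardos (1993) and are a case of the matroidal bounds of Zenklusen (2012). Our second algorithm uses edge splitting and arborescences in the manner of Goemans and Bertsimas (1993), Bang-Jensen et al. (1995), and Post and Swamy (2015). Its last step is a deterministic version of the rounding method of Bansal (2019).

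**Paper Organization:** Section 2 recalls the sampling model, and Section 3 states the problem. Section 4 describes the algorithms, and Section 5 gives their guarantees and the lower bound. Section 6 concludes. The proofs appear in the appendixes.

## 2 SPARSE RANDOM SAMPLING (SRS)

In SRS (Yu and Baek 2017), the sink collects the product of a sparse random $m\times n$ matrix with the data vector. The sources of round $i$ are the nodes with a nonzero coefficient in row $i$. Data are combined along the way, so each link of the tree carries one packet. For $k$-sparse data, $m$ is typically of order $k\log n$.

The matrix is generated from a shared seed. The sink therefore knows every source set before collection starts and can plan the rounds together. We use no other property of the matrix.

## 3 PROBLEM FORMULATION

Let $G=(V,L)$ be a connected undirected graph with $n$ nodes and sink $r$. Write $L_v$ for the set of edges at $v$. Edge $l$ has weight $w(l)>0$, and $\alpha$ and $\beta$ are the smallest and largest weights. Node $v\ne r$ has initial energy $I(v)$, and the sink has unlimited energy. After scaling, the weights and energy levels are integers. Let $\gamma$ be the greatest common divisor of the weights.

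We are given source sets $S_1,\dots,S_m$, each containing $r$ and at least one other node. A solution is a collection $\mathcal T=(T_1,\dots,T_m)$ of trees such that $T_i$ contains $S_i$. Define

$$\mathrm{load}(v)=\sum_{i=1}^m\ \sum_{l\in T_i\cap L_v}w(l),\qquad R(\mathcal T)=\min_v\,[I(v)-\mathrm{load}(v)],$$

where $v$ ranges over the nodes other than $r$ that belong to some $T_i$. The problem is

$$(\mathbf P_0)\qquad \text{maximize } R(\mathcal T).$$

Denote the optimum by $R^*$, and call $R^*-R(\mathcal T)$ the *loss* of $\mathcal T$.

The case $m=1$ is problem $(\mathbf P)$ of Yu and Baek. Deleting leaves that are not sources never decreases $R$, so we need not exclude such leaves. If the minimum is taken over all sensors, as in their multi-round formulation, the objective becomes $\min\{R(\mathcal T),I_{\min}\}$. All of our results hold for that objective as well. Polynomial time means polynomial in $n$, $m$, and the bit length of the input.

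## 4 PROPOSED ALGORITHMS

Both algorithms round the same linear program. The first, Capped Forest Growth (CFG), rounds each of the $m$ fractional trees separately. The second, Joint Path Rounding (JPR), rounds them together.

### 4.1 Basic Notions

For an integer target $\rho$, let the *budget* $b_v$ be the largest multiple of $\gamma$ that does not exceed $\max\{I(v)-\rho,0\}$. We use the bidirected cut relaxation with node variables (Goemans and Myung 1993).

Round $i$ has a variable $\vec x_i(u,v)\ge0$ for each direction of each edge, and a variable $y_i(v)\in[0,1]$ for each node. Put

$$x_i(uv)=\vec x_i(u,v)+\vec x_i(v,u),\qquad \ell_i(v)=\sum_{l\in L_v}w(l)x_i(l).$$

We write $x_i(B)$ for the sum of $x_i$ over an edge set $B$. The program $\mathrm{LP}(\rho)$ consists of the constraints

$$y_i(v)=1\ \ (v\in S_i),\qquad x_i(l)\le y_i(v)\ \ (l\in L_v), \tag{2}$$

$$\sum_{u\in X,\,u'\notin X}\vec x_i(u,u')\ge y_i(v)\qquad (v\in X\subseteq V\setminus\{r\}), \tag{3}$$

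$$\sum_i\ell_i(v)\le b_v,\qquad \sum_i\ell_i(v)\le b_v\sum_i y_i(v)\qquad(v\ne r). \tag{4}$$

Constraints (3) are separated by minimum cuts. By binary search, we find the largest $\rho$ for which $\mathrm{LP}(\rho)$ is feasible, together with a rational solution. This solution is fixed from now on. Let $G_i$ be the graph on $V$ formed by the edges with $x_i(l)>0$.

**LEMMA 4.1.** *Suppose that each $T_i$ lies in $G_i$ and that $\mathrm{load}(v)\le b_v+\Lambda$ for every used node $v\ne r$. Then the loss is at most $\Lambda$.*

PROOF. See Appendix A. □

For CFG, fix a round, drop the index $i$, and work in $G_i$. Order the edges at each node $v$ by nonincreasing weight. A *prefix* at $v$ is a nonempty initial segment $P$ of this order. Its *cap* is

$$\mathrm{cap}(P)=\lceil x(P)-y(v)\rceil+2. \tag{5}$$

Since $x(P)>0$ and $y(v)\le1$, every cap is at least two. An edge set $J$ is *feasible at $v$* if $|J\cap P|\le\mathrm{cap}(P)$ for every prefix $P$ at $v$. A prefix is *tight* for $J$ if equality holds.

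CFG maintains a forest $F$ that is feasible at every node. Its node set $V(F)$ contains all sources, each of its trees contains a source, and all of its leaves are sources. CFG also uses the following notions.

- *Groups* are disjoint node sets that cover $V(F)$. For each group $K$, the subgraph $F[K]$ is a tree on $K\cap V(F)$. A group may also contain nodes outside $V(F)$.
- The *frozen* edges are the edges of $F$ that join different groups. Their set is denoted by $A$.
- An edge $f\notin F$ that leaves a group at node $v$ is *open at $v$* if $A\cup\{f\}$ is feasible at $v$.

### 4.2 Outline of CFG

In each round, CFG starts with the sources as isolated nodes and proceeds as follows.

**Step 1 (Reset).** Repeatedly delete leaves that are not sources. If $F$ is connected, output it. Otherwise, make each node of $F$ a group.

**Step 2 (Find an edge).** Find an edge $e\notin F$ that leaves a group and is open at each of its endpoints that lies in a group.

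**Step 3 (Use the edge).** There are three cases.

- *Absorb.* If one endpoint of $e$ lies in no group, add it to the group of the other endpoint. Return to Step 2.
- *Merge.* If the two groups meet the same tree of $F$, merge all groups on the path between them in that tree. Return to Step 2.
- *Join.* Otherwise, rewire the two groups as in Section 4.4, add $e$ to $F$, and return to Step 1.

### 4.3 Example

The following instance shows why the rounds must be planned together. All weights are one and all initial energy levels are equal. The sink is adjacent to two relays $a$ and $b$. Round 1 has $2D$ sources adjacent to both relays, and round 2 has $2D$ other sources adjacent only to $a$.

An optimal tree for round 1 alone puts a load of $D+1$ on each relay. Relay $a$ then finishes round 2 with a load of at least $3D+2$. Sending round 1 entirely through $b$ gives a maximum load of $2D+1$. Thus even exact round-by-round optimization has unbounded loss for $m=2$. On this instance, CFG loses at most $4$ by Theorem 5.1.

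### 4.4 Unblocking Procedure

An open edge fits with the frozen edges, but it may not fit with the whole of $F$. The next lemma makes room for it.

**LEMMA 4.2.** *For every group $K$ and every edge $f$ that leaves $K$ and is open at $v\in K$, we can maintain in polynomial time a tree $H(v,f)$ in $G_i[K]$ such that*

1. *$H(v,f)$ contains $v$ and all of $K\cap V(F)$;*
2. *$H(v,f)\cup A\cup\{f\}$ is feasible at every node of $K$.*

PROOF. See Appendix B. □

To join along $e=uu'$ with $u\in K$ and $u'\in K'$, replace $F[K]$ by $H(u,e)$ and $F[K']$ by $H(u',e)$, and add $e$. Since $K$ and $K'$ are disjoint, the result is a feasible forest with one tree fewer.

**LEMMA 4.3.** *Step 2 always finds an edge.*

PROOF. See Appendix C. □

There are at most $n$ joins in a round, and at most $n$ absorptions and merges between consecutive joins. Hence CFG runs in polynomial time.

### 4.5 Rounding the Rounds Jointly

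CFG may pay for three extra edges per round at a node. JPR first moves to a fractional solution that pays for only one, and then it rounds all of the trees at once.

Let $U_i$ consist of $r$ and every node $v$ such that all cuts between $v$ and $r$ have $x_i$-value at least one. By (3), $S_i\subseteq U_i$. A *$U_i$-path* is a simple path of $G_i$ that has distinct endpoints in $U_i$ and no interior node in $U_i$. We regard a family of such paths as a multigraph on $U_i$. For a path $p$, let $w_v(p)$ be the total weight of its edges at $v$.

**LEMMA 4.4.** *In polynomial time, we can find a family $\mathcal P_i$ of $U_i$-paths and a point $z$ in the spanning tree polytope of $(U_i,\mathcal P_i)$ such that*

$$\sum_{p\in\mathcal P_i}w_v(p)z_p\le\ell_i(v)+\beta\quad(v\ne r),\qquad \sum_{p\in\mathcal P_i:\,v\in p}z_p\le1\quad(v\notin U_i).$$

PROOF. See Appendix D. □

Paths can load a node heavily at their endpoints, but each path has only two endpoints. A path may have many interior nodes, but each of these carries little fractional load. The next lemma handles both kinds of load together.

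**LEMMA 4.5.** *Let $Q\subseteq[0,1]^N$ be a product of spanning tree polytopes, and let $z^0\in Q$ be rational. For each of $n\ge2$ indices $v$, let $s_v,a_v\in[0,1]^N$ be rational vectors. Suppose that each coordinate is nonzero in at most two of the $s_v$, and that $a_v\cdot z^0\le m$ for every $v$. Then a deterministic polynomial-time algorithm finds a vertex $z$ of $Q$ such that, for every $v$,*

$$s_v\cdot(z-z^0)\le8,\qquad a_v\cdot(z-z^0)\le O\big(\sqrt{m\log n}+\log n\big).$$

PROOF. See Appendix E. □

JPR applies Lemma 4.5 to the product of the $m$ polytopes of Lemma 4.4. It sets $s_{vp}=w_v(p)/\beta$ if $v$ is an endpoint of $p$, and $a_{vp}=w_v(p)/(2\beta)$ if $v$ is an interior node of $p$. All other entries are zero. The paths chosen from $\mathcal P_i$ form a connected subgraph that contains $S_i$, and JPR takes a spanning tree of this subgraph as $T_i$.

## 5 ALGORITHM ANALYSIS

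We begin with the guarantee of CFG, which does not depend on the size of the network.

**THEOREM 5.1.** *For every instance of $(\mathbf P_0)$, CFG runs in deterministic polynomial time and returns $\mathcal T$ with*

$$R(\mathcal T)\ge R^*-(3m-1)\beta+\gamma.$$

*In particular, the loss for a single round is at most $2\beta-\gamma<2\beta$.*

PROOF. See Appendix F. □

The single-round bound is smaller than (1) on every instance. It does not conflict with the hardness result in Theorem 5.2 of Yu and Baek. Their reduction uses equal weights and equal initial energy, and it rules out a loss below $\beta$ on such instances. When all weights are equal, we have $\gamma=\beta$, so Theorem 5.1 attains the loss $\beta$ for arbitrary initial energy.

For many rounds, JPR reduces the coefficient of $m\beta$ from three to one.

**THEOREM 5.2.** *For every instance of $(\mathbf P_0)$, the better of the outputs of CFG and JPR is computed in deterministic polynomial time and satisfies*

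$$R(\mathcal T)\ge R^*-\big(m+O(\sqrt{m\log n})\big)\beta,$$

*where the implied constant is absolute.*

PROOF. See Appendix G. □

**THEOREM 5.3.** *The following hold even when all weights are equal and all sensors have the same initial energy.*

1. *For every fixed $m\ge2$, it is NP-hard to find a solution with loss less than $(m-1)\beta$.*
2. *For every fixed $\epsilon\in(0,1)$, it is NP-hard to find a solution with loss at most $(1-\epsilon)m\beta$, even on instances with $m\ge\sqrt n$.*

PROOF. See Appendix H. □

Theorems 5.2 and 5.3 together determine the leading term of the approximation threshold.

**COROLLARY 1.** *When $m/\log n\to\infty$, the loss $(1+o(1))m\beta$ is achievable in polynomial time. Unless P=NP, no constant smaller than one can replace the factor $1+o(1)$ throughout this range.*

In the typical SRS setting $m=\Theta(k\log n)$, our loss is at most $(1+O(k^{-1/2}))m\beta$. The upper bounds hold for every outcome of the sampling. The lower bound concerns worst-case source sets.

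## 6 CONCLUSION

We gave additive guarantees for maximizing the minimum residual energy with arbitrary source sets known in advance. For one round, the loss is below $2\beta$, independently of the topology and the batteries. For $m$ rounds, it is at most $(m+O(\sqrt{m\log n}))\beta$, and the leading term is optimal unless P=NP. Two gaps remain. For one round with unequal weights, the best achievable loss lies between $\beta$ and $2\beta$. For many rounds, we do not know whether $(m+O(1))\beta$ is achievable.

## APPENDIXES

## A PROOF OF LEMMA 4.1

Direct the trees of an optimal solution toward $r$, and let $\vec x_i$ and $y_i$ be their incidence vectors. Constraints (2) and (3) hold. The load of a used node is a multiple of $\gamma$ and is at most $I(v)-R^*$. An unused node has load zero. Hence (4) holds for the target $R^*$.

Feasibility is monotone in the target, and it fails at $I_{\max}$. Also, $R^*\ge I_{\min}-mn\beta$. The binary search therefore takes polynomial time and returns $\rho\ge R^*$.

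A node $v\ne r$ used by $\mathcal T$ is incident with an edge of some $G_i$. By (4), $b_v>0$, and so $b_v\le I(v)-\rho$. Its residual energy is at least $\rho-\Lambda\ge R^*-\Lambda$.

## B PROOF OF LEMMA 4.2

After a reset, take $H(v,f)$ to be the single node $v$. An absorption or merge does not change the frozen edges at any other group. We therefore only need to supply the trees for the new group.

*Absorption.* Suppose that $u'$ is added to $K$ through $e=uu'$. The trees stored for nodes of $K$ remain valid. For an edge $f$ that leaves the new group at $u'$, set $H(u',f)=H(u,e)\cup\{e\}$. Feasibility on $K$ follows by induction. At $u'$ only $e$ and $f$ are present, and every cap is at least two.

*Merge.* Suppose that $e=uu'$ merges the groups $K_0,\dots,K_k$, listed along the path, with $u\in K_0$ and $u'\in K_k$. Let $C$ be the set of the $k$ frozen edges on this path. The new group is $K=\bigcup_jK_j$, and the new frozen set is $A'=A\setminus C$. Consider an edge $f\notin F$ that leaves $K$ at $v\in K_j$, with $A'\cup\{f\}$ feasible at $v$.

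If $A\cup\{f\}$ is feasible at $v$, take the union of the old tree $H(v,f)$, the trees $F[K_h]$ for $h\ne j$, and $C$. This is a tree with the required properties.

Otherwise, let $P$ be the shortest prefix at $v$ that contains $f$ and is tight for $A$. Since $A'\cup\{f\}$ is feasible at $v$, there is an edge $g\in P\cap C$. Define

$$J=H(u,e)\cup H(u',e)\cup\bigcup_{0<h<k}F[K_h]\cup A\cup\{e\}.$$

The set $J$ is feasible at every node of $K$. This follows by induction on $K_0$ and $K_k$, and from the feasibility of $F$ on the other groups.

We claim that $J'=(J\setminus\{g\})\cup\{f\}$ is also feasible on $K$. Only $v$ needs checking. Since $A\subseteq J$ and $P$ is tight for $A$, we have $J\cap P=A\cap P$. There are three kinds of prefix at $v$.

- A prefix that includes $P$ contains both $f$ and $g$, so its count is unchanged.
- A shorter prefix that contains $f$ has the same count in $J$ as in $A$. It is not tight, by the choice of $P$, so it has room for $f$.
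- The count of any other prefix does not increase.

This proves the claim.

The graph $J\setminus A'$ is connected and contains $K\cap V(F)$, which includes $v$. It has exactly one cycle, and this cycle passes through every edge of $C$. Deleting $g$ thus gives a tree $H$ with $H\cup A'\cup\{f\}=J'$. We store $H$ as the new $H(v,f)$.

At most $2|L|$ trees are stored, and each update takes polynomial time.

## C PROOF OF LEMMA 4.3

Suppose that $F$ has $t\ge2$ trees and that Step 2 finds no edge. For a node $v$ in a group, let $B_v$ be the longest prefix at $v$ that is tight for $A$, or the empty set if there is none. Every edge outside $F$ that leaves a group fails to be open at some endpoint $v$ in a group. It therefore lies in $B_v$.

Contract the groups in $F$, and root each resulting tree at a group that contains a source. Call a frozen edge a *child edge* at its endpoint in the parent group. Let $c_v$ be the number of child edges at $v$, and put

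$$c(K)=\sum_{v\in K}c_v,\qquad y(K)=\max_{v\in K}y(v).$$

Let $D_v$ be the union of $B_v$ and the child edges at $v$. Every edge that leaves a group lies in some $D_v$.

We first show that

$$D_v\ne\emptyset\quad\Longrightarrow\quad c_v\ge1\ \text{ and }\ x(D_v)\le c_v-1+y(v). \tag{6}$$

If $B_v=\emptyset$, then $c_v\ge1$, and (2) gives $x(D_v)\le c_vy(v)\le c_v-1+y(v)$. Now suppose that $B_v\neq\emptyset$. At most one frozen edge at $v$ is not a child edge at $v$. Hence $B_v$ contains $c'\ge\mathrm{cap}(B_v)-1\ge1$ child edges at $v$. By (5),

$$x(B_v)\le\mathrm{cap}(B_v)-2+y(v)\le c'-1+y(v).$$

Each of the other $c_v-c'$ child edges has value at most one. This proves (6).

Next, every group $K$ satisfies

$$\sum_{v\in K}x(D_v)\le c(K)-1+y(K). \tag{7}$$

If $c(K)\ge1$, this follows by summing (6) and using $y(v)\le1$. If $c(K)=0$, then all the sets $D_v$ are empty, and $K$ is either a root or contains a leaf of $F$. In both cases $K$ contains a source, so $y(K)=1$ and both sides of (7) are zero.

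Let $L'$ be the set of edges that leave a group. The sum of $c(K)-1$ over all groups is $-t$, so (7) gives

$$x(L')\le\sum_Ky(K)-t.$$

On the other hand, apply (3) to each group that does not contain $r$. Different groups have disjoint sets of outgoing arcs, so

$$x(L')\ge\sum_{K\not\ni r}y(K)=\sum_Ky(K)-1.$$

This contradicts $t\ge2$.

## D PROOF OF LEMMA 4.4

Drop the index $i$. We use two classical results.

- *Splitting off* (Lovász 1976). In a multigraph with all degrees even, the edges at any node $v$ can be paired, and each pair $uv,vu'$ replaced by $uu'$, so that the edge-connectivity between any two other nodes is preserved.
- *Arborescence packing* (Edmonds 1973). Suppose that a digraph has rational capacities and that every nonempty node set avoiding $r$ has outgoing capacity at least one. Then the capacities dominate a convex combination of spanning arborescences directed toward $r$.

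We first find $U$-paths $\mathcal P$ and values $\pi_p\ge0$ such that

- (a) $\sum_{p\ni l}\pi_p\le x(l)$ for every edge $l$;
- (b) every cut of the multigraph $(U,\mathcal P)$ has $\pi$-value at least one.

To see that they exist, choose an integer $M$ such that every $Mx(l)$ is an even integer, and take $Mx(l)$ copies of each edge. Split off the nodes outside $U$ one at a time, discarding loops. Each node of $U\setminus\{r\}$ remains $M$-edge-connected to $r$. The remaining edges represent edge-disjoint walks whose interiors avoid $U$. Shorten each walk to a simple path and give it the value $1/M$.

To compute such a family, use a linear program with one flow for each pair $u,u'\in U$, confined to $(V\setminus U)\cup\{u,u'\}$. Impose (a) on the total flow through each edge and (b) on the flow values. We have just shown that this program is feasible, and (b) is separated by minimum cuts. Flow decomposition then gives polynomially many paths.

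Now replace each $p\in\mathcal P$ by two opposite arcs of capacity $\pi_p$. By (b), these capacities dominate a convex combination $\vec z$ of arborescences directed toward $r$. Such a vector can be found by linear programming. Let $z_p$ be the sum of $\vec z$ over the two arcs of $p$. Then $z$ lies in the spanning tree polytope, and $z_p\le2\pi_p$. By (a),

$$\sum_pw_v(p)\pi_p\le\ell(v)\quad\text{for every }v. \tag{8}$$

Let $v\in U\setminus\{r\}$. The arcs entering $v$ contribute at most $\ell(v)$ to $\sum_pw_v(p)z_p$, by (8). The arcs leaving $v$ have total value one, so they contribute at most $\beta$.

Let $v\notin U$. Some set $X$ contains $v$, avoids $r$, and has a cut of $x$-value less than one. By the definition of $U$, the set $X$ is disjoint from $U$. Every path through $v$ therefore crosses this cut at least twice, and (a) gives $\sum_{p\ni v}\pi_p<1/2$. It follows that $\sum_{p\ni v}z_p\le1$. Since $w_v(p)\le2\beta$, we also have

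$$\sum_pw_v(p)z_p\le\sum_pw_v(p)\pi_p+2\beta\sum_{p\ni v}\pi_p\le\ell(v)+\beta.$$

## E PROOF OF LEMMA 4.5

We drop constraints as in Beck and Fiala (1981) and use the variance correction of Bansal (2019). The directions are chosen deterministically, in the spirit of Levy et al. (2017).

Let $\eta$ be a rational number between $\eta_0/2$ and $\eta_0$, where $\eta_0=\min\{1/256,\sqrt{\ln n/(256m)}\}$. Define

$$\phi_v(z)=\eta\,a_v\cdot(z-z^0)+256\eta^2\sum_pa_{vp}^2z_p(1-z_p),$$

$$\Phi(z)=\sum_ve^{\phi_v(z)}+\frac1N\sum_pz_p(1-z_p).$$

We have $\phi_v(z^0)\le256\eta^2m\le\ln n$, so $\Phi(z^0)\le n^2+1/4$. We move from $z^0$ to a vertex of $Q$ while keeping $\Phi\le n^2+1$.

*Available directions.* Suppose that the current point $z$ has $k>0$ fractional coordinates. The polytope $Q$ is the base polytope of a graphic matroid. Its minimal face containing $z$ is therefore determined by the integral coordinates and a chain of tight rank constraints (Lau et al. 2011, Chapter 5). Such a chain can be found by submodular function minimization. Each successive difference of the chain has an integer sum, so it contains either no fractional coordinate or at least two. The face thus has dimension at least $k/2$.

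Call $v$ *active* if $s_v$ is nonzero on more than eight fractional coordinates. Fewer than $k/4$ indices are active. Let $W$ be the space of directions that are parallel to the face and orthogonal to $s_v$ for every active $v$. Then $\dim W\ge k/4$.

*Choice of direction.* Choose rationals $\omega_v$ with $e^{\phi_v(z)}\le\omega_v\le2e^{\phi_v(z)}$. Put

$$q_p=\eta^2\sum_v\omega_va_{vp}^2+\frac1{256N},$$

and let $\sigma_p$ be a power of two in $[q_p,2q_p]$. Since $256\eta\le1$, we have $|\partial_p\phi_v|\le2\eta a_{vp}$. Hence $\sum_v\omega_v(\partial_p\phi_v)^2\le4\sigma_p$.

Compute a basis $\xi^1,\xi^2,\dots$ of $W$ that is orthogonal for the norm $\|\xi\|_\sigma^2=\sum_p\sigma_p\xi_p^2$. By Bessel's inequality,

$$\sum_j\frac{\sum_v\omega_v(\nabla\phi_v\cdot\xi^j)^2}{\|\xi^j\|_\sigma^2}\le\sum_{p\text{ fractional}}\frac{\sum_v\omega_v(\partial_p\phi_v)^2}{\sigma_p}\le4k.$$

Some basis vector $\xi$ therefore contributes at most $16$ to the left side. Scale it so that $\|\xi\|_1=1$, and put

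$$\lambda_v=\nabla\phi_v\cdot\xi,\qquad \kappa_v=256\eta^2\sum_pa_{vp}^2\xi_p^2.$$

Then

$$2\sum_v\omega_v\lambda_v^2\le64\sum_pq_p\xi_p^2=\frac14\sum_v\omega_v\kappa_v+\frac{\|\xi\|_2^2}{4N}. \tag{9}$$

*Change in potential.* For $|t|\le1$, we have $\phi_v(z+t\xi)-\phi_v(z)=t\lambda_v-t^2\kappa_v$, where $|\lambda_v|\le2\eta$ and $0\le\kappa_v\le\eta$. The inequality $e^u\le1+u+u^2$ for $|u|\le1$ gives

$$e^{t\lambda_v-t^2\kappa_v}\le1+t\lambda_v+t^2(2\lambda_v^2-\kappa_v/2).$$

Multiply by $e^{\phi_v(z)}$, sum over $v$, and apply (9). The second-order terms total at most $t^2\|\xi\|_2^2/(4N)$. The last sum in $\Phi$ contributes the second-order term $-t^2\|\xi\|_2^2/N$. Since $\|\xi\|_2^2\ge1/N$, we obtain

$$\Phi(z+t\xi)\le\Phi(z)+t\,\nabla\Phi(z)\cdot\xi-\frac{3t^2}{4N^2}. \tag{10}$$

Evaluate the derivative approximately, and choose the sign of $\xi$ so that $\nabla\Phi(z)\cdot\xi\le1/(4N^2)$. Move to $z+t\xi$, where $t\le1$ is as large as possible subject to remaining in $Q$.

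*Termination.* By (10), a step with $t=1$ decreases $\Phi$ by at least $1/(2N^2)$. A shorter step increases $\Phi$ by at most $1/(4N^2)$ and reduces the dimension of the minimal face. There are at most $N$ shorter steps. Thus $0\le\Phi\le n^2+1$ throughout, and we reach a vertex in $O(n^2N^2)$ steps.

Each basis is computed from zero-one equations, the vectors $s_v$, and powers of two in a polynomial range. Its bit length is therefore polynomial, independently of that of $z$. A step length is either one or the solution of one linear equation with zero-one coefficients in $z+t\xi$. Each step thus adds only polynomially many bits to a common denominator of $z$, and the total time is polynomial.

*Errors.* The value $s_v\cdot z$ is constant while $v$ is active. Afterward, at most eight of the relevant coordinates change, so it increases by at most eight. At the final vertex,

$$\eta\,a_v\cdot(z-z^0)=\phi_v(z)\le\ln(n^2+1).$$

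Dividing by $\eta$ gives the second bound.

## F PROOF OF THEOREM 5.1

By Section 4.4, CFG returns in polynomial time trees $T_i\subseteq G_i$ that satisfy all caps. Fix a used node $v\ne r$. Let $w_{i1}\ge w_{i2}\ge\cdots$ be the weights of the edges of $T_i$ at $v$, padded with zeros.

For $\theta>0$, let $P_\theta$ be the set of edges of $G_i$ at $v$ with weight at least $\theta$. It is a prefix or is empty. If it contains $j\ge3$ edges of $T_i$, then (5) gives

$$x_i(P_\theta)>y_i(v)+j-3.$$

Since $\int_0^\infty x_i(P_\theta)\,d\theta=\ell_i(v)$, integration yields

$$y_i(v)\,w_{i3}+\sum_{j\ge4}w_{ij}\le\ell_i(v), \tag{11}$$

with strict inequality if $w_{i3}>0$.

Put

$$Y=\min\Big\{1,\sum_iy_i(v)\Big\},\qquad Z=\min_iw_{i3}+\sum_i\sum_{j\ge4}w_{ij}.$$

Since $v$ is used, both $Y$ and $b_v$ are positive. Summing (11) and applying (4), we obtain

$$YZ\le\sum_i\ell_i(v)\le Yb_v.$$

If $Z>0$, then some $w_{i3}$ is positive and the first inequality is strict. Hence $Z<b_v$ in all cases.

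The sum $Z$ omits only $3m-1$ terms of $\mathrm{load}(v)$, namely the first two of each round and the third of all rounds but one. Therefore $\mathrm{load}(v)<b_v+(3m-1)\beta$. Both sides are multiples of $\gamma$, so they differ by at least $\gamma$. Lemma 4.1 completes the proof.

## G PROOF OF THEOREM 5.2

If $m\le\log n$, then $3m\le m+2\sqrt{m\log n}$, and Theorem 5.1 suffices. Assume that $m>\log n$.

The vectors in Section 4.5 satisfy the hypotheses of Lemma 4.5. Each path has two endpoints. A node $v$ is interior to paths of round $i$ only if $v\notin U_i$, and then those paths have total value at most one, so $a_v\cdot z^0\le m$.

Let $z$ be the rounded point. Overlaps between paths and the deletion of edges can only reduce the loads. For $v\ne r$, Lemmas 4.4 and 4.5 and constraint (4) give

$$
\begin{aligned}
\mathrm{load}(v)&\le\beta\,s_v\cdot z+2\beta\,a_v\cdot z\\
&\le\sum_i\big(\ell_i(v)+\beta\big)+8\beta+O\big(\sqrt{m\log n}+\log n\big)\beta\\
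&\le b_v+\big(m+O(\sqrt{m\log n})\big)\beta.
\end{aligned}
$$

The theorem follows from Lemma 4.1.

## H PROOF OF THEOREM 5.3

We use the following result of Dinur et al. (2005); see their discussion of the location of the gap. For every $\delta\in(0,1/2)$, there is a $k$ such that it is NP-hard to distinguish between two cases for a $k$-uniform hypergraph with $N$ vertices:

- *Yes:* some vertex cover has size at most $\delta N$.
- *No:* every vertex cover has size at least $(1-\delta)N$.

Given such a hypergraph with $M$ hyperedges, and given $m\ge2$, set

$$\tau=\lfloor\delta N\rfloor,\qquad B=1+(m-1)(M+1),\qquad D=N(B-1)-(m-1)(M+\tau).$$

Note that $D\ge0$. Build a bipartite network as follows. One side has a *relay* for each vertex of the hypergraph. The other side contains

- the sink, adjacent to every relay;
- $D$ *fillers*, each adjacent to every relay;
- one node for each hyperedge, adjacent to the relays of its vertices.

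All weights are one, and every sensor has initial energy $I=mn$. Apart from the sink, $S_1$ consists of the relays and the fillers, and each of $S_2,\dots,S_m$ consists of the hyperedge nodes.

*Yes case.* Take a cover of size exactly $\tau$. In rounds $2,\dots,m$, attach its relays to the sink, and attach each hyperedge node to one of these relays. These rounds put a load of at most $B-1$ on each relay, and a total load of $(m-1)(M+\tau)$ on the relays.

In round 1, attach every relay to the sink. By the choice of $D$, the fillers can be attached as leaves so that every relay finishes with load exactly $B$. Every other sensor has load at most $m-1\le B$. Thus $R^*\ge I-B$.

*No case.* Consider any solution. Each edge has exactly one relay endpoint. The total load that $T_i$ puts on the relays therefore equals its number of edges, which is its number of nodes other than the sink. For $i=1$, this number is at least $N+D$. For $i\ge2$, the relays in $T_i$ form a vertex cover, so it is at least $M+(1-\delta)N$. The total load on the relays is thus at least

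$$N+D+(m-1)\big(M+(1-\delta)N\big)\ \ge\ N\big(B+(m-1)(1-2\delta)\big).$$

Some relay carries at least the average, and so

$$R^*\le I-B-(m-1)(1-2\delta). \tag{12}$$

For part 1, take $\delta=1/(2m)$. Then $(m-1)(1-2\delta)>m-2$, and (12) with integrality gives $R^*\le I-B-(m-1)$. An algorithm with loss less than $m-1$ would distinguish the two cases.

For part 2, take $\delta=\epsilon/4$ and $m=\max\{\lceil2/\epsilon\rceil,(N+1)(M+1)\}$. Then $(m-1)(1-2\delta)>(1-\epsilon)m$, so an algorithm with loss at most $(1-\epsilon)m$ would distinguish the two cases. The construction has polynomial size, and

$$n=1+N+M+D\le m+mN(M+1)\le m^2.$$
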